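# Sublinear Training for Every Basis-Free Learnable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarkson, Hazan and Woodruff showed that a linear classifier for $n$ points in $d$ dimensions can be trained to accuracy $\varepsilon$ by reading $\tilde O((n+d)/\varepsilon^2)$ entries of the data. We show that this is one case of a general rule: $n+d$ times the sample complexity suffices, for every class of predictors closed under linear contractions of the input. Any learner for such a class that needs $m$ examples can be converted, as a black box, into an algorithm that fits all $n$ points while reading $\tilde O((n+d)m)$ entries. We also identify a parameter, at most about the fat-shattering dimension and sometimes exponentially smaller, that bounds the number of entries from above and below for every such class. A dichotomy follows: on $n\times n$ inputs, a bounded class needs either $\tilde O(n)$ or $\Omega(n^2)$ entries, according to whether its sample complexity is dimension-free.

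## 1 Introduction

The sublinear perceptron of Clarkson, Hazan and Woodruff [CHW10] finds a classifier that works on every input point, although it sees only a few coordinates of most points. Its cost is $\tilde O((n+d)/\varepsilon^2)$. In their analysis, the factor $1/\varepsilon^2$ comes from a regret bound for convex optimization and from the variance of an estimator for inner products.

The same quantity is also the number of examples needed to learn a linear classifier with margin $\varepsilon$. We ask whether this is a coincidence. *If a class can be learned from $m$ examples, can it be trained on $n$ points by reading about $(n+d)m$ entries?*

The answer is yes for every *basis-free* class, meaning one that is closed under composition with linear maps of norm at most one. Examples include linear predictors, dot-product kernel machines, and networks of any depth whose first layer is constrained in Frobenius or spectral norm. We assume neither convexity nor continuity.

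Our first algorithm calls a given learner on artificial examples. Each consists of the part of a point that can be recovered from a few sampled columns, together with a private orthogonal direction that stands in for the unread part. An artificial example need not be close to the real one. However, after a few are discarded, a single contraction maps all of them *exactly* onto the real ones, so the learner's guarantee applies.

We then explain why few coordinates suffice. Every function in a learnable basis-free class is close to a Lipschitz function of a linear map with small Frobenius norm. The best such norm defines a parameter $\tau$, which governs a second algorithm and a lower bound.

| Class | Previous sublinear bound | Entries read here | Lower bound |
|---|---|---|---|
| linear | $\tilde O((n+d)/\varepsilon^2)$ [CHW10] | the same | $\Omega((n+d)/\varepsilon^2)$, §4 |
| basis-free, with any $m$-example learner | | $\tilde O((n+d)m)$, §2 | tight for the linear class |
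| basis-free | | $\tilde O((n+d)\tau)$, §3 | $\Omega(d\tau)$ for each class, §4.1 |
| Lipschitz networks of any depth | | $\tilde O((n+d)\Lambda^2\beta^2/\varepsilon^2)$, §3.2 | |
| dot-product kernels | polynomial and Gaussian [CHW10] | $\tilde O(n+d)$ for each kernel and $\varepsilon$, §3.2 | |

*Figure 1: Summary of results. The notation $\tilde O$ hides powers of $L=\log(2nd)$. A network's first layer has Frobenius norm $\beta$, and the rest is $\Lambda$-Lipschitz. The lower bounds assume that $n$ and $d$ are large enough. The two bounds in $\tau$ evaluate it at accuracies and radii that differ by constant factors.*

**Formal Description: Training.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\mathcal H$ be a class of functions $\mathbb B\to\mathbb R$. The class is *basis-free* if $h\circ B\in\mathcal H$ whenever $h\in\mathcal H$ and $B$ is a *contraction*, that is, a linear map with operator norm $\|B\|\le1$.

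An instance is an $n\times d$ matrix $A$ with rows $A_i\in\mathbb B$, together with nonempty closed intervals $I_1,\dots,I_n$. The intervals are given, and the entries of $A$ are read one at a time. The instance is *feasible* if some $h\in\mathcal H$ has $h(A_i)\in I_i$ for all $i$.

A function $g$ *errs* on an example $(y,I)$ if $\operatorname{dist}(g(y),I)>\varepsilon$. It is an *$\varepsilon$-approximate solution* if it errs on none of the $n$ examples. The task is to find such a function for a feasible instance. Classification with margin $\sigma$ uses the intervals $[\sigma,\infty)$ and $(-\infty,-\sigma]$. Uniform regression uses bounded intervals.

**Formal Description: Learning.** An *$m$-example learner* is a possibly randomized algorithm that maps $m$ examples to a function $f:\mathbb B\to\mathbb R$, with the following guarantee. For every distribution on the examples of a feasible instance, if $f$ is trained on $m$ independent draws, it errs on a fresh draw with probability at most $1/20$. The function $f$ need not belong to $\mathcal H$.

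The *fat-shattering dimension* $\operatorname{fat}_\varepsilon(\mathcal H)$ is the largest number of points $z_l$, with levels $b_l$, such that for all signs $\omega_l$ some $h\in\mathcal H$ has $\omega_l(h(z_l)-b_l)\ge\varepsilon$ for every $l$. For bounded classes, its finiteness at all scales characterizes uniform convergence [ABCH97].

### 1.1 Related work

The closest work is [CHW10], which builds on the algorithm of Grigoriadis and Khachiyan for zero-sum games [GK95]. The generic algorithm of [CHW10] requires a low-regret method and a low-variance estimator for each constraint. Later work treats soft-margin SVMs [HKS11] and semidefinite programs [GH12], and improves the dependence on $\varepsilon$ when the whole matrix may be read [CJST19, KOS26]. All of these concern convex problems. We know of no earlier sublinear bound in terms of the sample complexity of a general class.

Learning with limited attribute observation [CSS10, HK12] caps the number of coordinates seen in every example, and aims at small expected loss. Here a few examples may be read in full, but every example must be fitted.

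Vardi, Shamir and Srebro [VSS22] showed that for one-hidden-layer networks, a Frobenius bound gives width-independent sample complexity, while a spectral bound in general does not. Magen and Shamir [MS23] showed that Lipschitz functions of a Frobenius-bounded linear map have dimension-free, but exponential, sample complexity. Theorem 3.3 is a converse for arbitrary basis-free classes. Its minimax step is modelled on the proof of Pietsch's domination theorem.

Several ingredients are borrowed. Lemma 2.1 combines row and column sampling [FKV04, RV07] with leverage-score regression [DMM06]. The outer loop is standard reweighting [Cla95, Fre95]. Freund and Schapire [FS99] gave each example a private coordinate in order to make inseparable data separable. We use private coordinates to replace data that has not been read.

## 2 Making Any Learner Sublinear

Throughout this section $\mathcal H$ is basis-free, and the rows lie in $(1-\eta)\mathbb B$ for some $\eta\in(0,1/2]$. Thus the learner works on a slightly larger ball than the one holding the data. We treat rows as column vectors. Put $\alpha=1-\eta/2$, so that $\alpha^2\ge(1-\eta)^2+\eta/2$.

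### 2.1 The Algorithm

The following procedure supplies the recoverable part of each row. It is analyzed in Appendix B.

**Lemma 2.1.** *Let $A$ have rows in $\mathbb B$, let $p$ be a distribution on $[n]$, and let $\lambda,\xi\in(0,1]$. For some $k=O(L/\lambda)$ and $s=O(k(L+1/\xi))$, there is a procedure that reads $O(s)$ rows and columns and returns:*

- *a subspace $V$ spanned by $k$ rows, with orthogonal projection $P$;*
- *a linear map $\Pi:\mathbb R^d\to V$ that uses only coordinates whose columns were read.*

*With probability at least $9/10$, the vectors $r_i=A_i-PA_i$ and $F_i=\Pi A_i-PA_i$ satisfy*
$$\sum_ip_ir_ir_i^\top\preceq2\lambda I,\qquad \sum_ip_iF_iF_i^\top\preceq16\lambda I,\qquad \sum_ip_i\|F_i\|^2\le\xi. \tag{1}$$

After this procedure $\Pi A_i$ is known for every row, while $r_i$ and $F_i$ are known for any row read in full. For a small absolute constant $c>0$, set
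$$N=100m,\qquad\theta=c\eta/L,\qquad\lambda=c\eta\theta^2/N,\qquad\xi=c\eta^3/L.$$
Let $T$ be the least odd integer above $9\ln n$.

We may assume $k+N\le d$, and we identify the orthogonal sum $V\oplus\mathbb R^N$ isometrically with a coordinate subspace of $\mathbb R^d$. Otherwise $d=O(mL^3/\eta^3)$. In that case we read all of $A$, and take $g$ in step 5 below to be the learner's output on $m$ draws from $p$. It is accepted with probability at least $4/5$.

**Algorithm 1.** Set $w\gets\mathbf 1_n$. Repeat the following *attempt* until $T$ functions have been accepted, and return their pointwise median.

1. Let $p\gets w/\|w\|_1$, and obtain $V$ and $\Pi$ from Lemma 2.1.
2. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$ in uniformly random order. For $\|\Pi y\|\le\alpha$, define the unit vectors
$$z_a(y)=\frac{\Pi y+\gamma(y)e_a}{\alpha},\qquad\text{where }\gamma(y)=\sqrt{\alpha^2-\|\Pi y\|^2}.$$
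3. Draw $i_1,\dots,i_{N-1}$ independently from $p$, and read these rows. *Keep* the index $a$ if $\|F_{i_a}\|^2\le100\xi$ and $|\langle r_{i_a},r_{i_b}\rangle|\le\theta$ for all $b\ne a$.
4. Draw $m$ kept indices $a$ uniformly and independently. Run the learner on the examples $(z_a(A_{i_a}),I_{i_a})$ to get $f$. If no index is kept, let $f=0$.
5. Let $g(y)=f(z_N(y))$, with $g(y)=0$ where $z_N(y)$ is undefined. Evaluate $g$ on all rows. If the rows on which it errs have $p$-mass at most $1/4$, accept $g$ and double their weights.

We begin with the cost. Let $C_{\rm learn}$ bound the learner's running time on any $m$ examples, and let $C_{\rm eval}$ bound the time to evaluate its output at a point.

**Theorem 2.2.** *An attempt reads $O((n+d)mL^4/\eta^6)$ entries and takes time $\tilde O((n+d)m^2/\eta^9)+C_{\rm learn}+nC_{\rm eval}$.*

*Proof.* Here $k=O(mL^3/\eta^3)$ and $s=O(mL^4/\eta^6)$. Only steps 1 and 3 read entries. Constructing $\Pi$ as in Appendix B and applying it to all rows takes $O((n+d)sk)$ operations. Step 3 takes $O(N(N+k)d)$. ∎

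The analysis of the output uses three lemmas. The first accounts for the median.

**Lemma 2.3.** *Start with unit weights, and $T$ times double the weights of a set that carries at most a quarter of the current total. Then every index is doubled fewer than $T/2$ times.*

*Proof.* The final total is at most $n(5/4)^T<2^{T/2}$. ∎

The second is a concentration bound, proved in Appendix B.

**Lemma 2.4.** *Let $r_1,\dots,r_n\in\mathbb B$ satisfy $\sum_ip_ir_ir_i^\top\preceq(\theta^2/N)I$, where $\theta\le1$ and $N\le d$. Draw $i_1,\dots,i_N$ independently from $p$. Let $G$ be the Gram matrix of $r_{i_1},\dots,r_{i_N}$, with the diagonal and all entries of magnitude above $\theta$ set to zero. Then $\mathbf E\|G\|=O(\theta L)$.*

The third is the key lemma, which we prove after the main theorem.

**Lemma 2.5 (Feasibility Lemma).** *Suppose that the instance is feasible and (1) holds. Draw $i_1,\dots,i_N$ independently from $p$, and let $Z\subseteq[N]$ be the set kept when the rule of step 3 is applied to all $N$ indices. With probability at least $0.99$, the examples $(z_a(A_{i_a}),I_{i_a})$, $a\in Z$, form a feasible instance.*

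**Theorem 2.6 (Main Theorem).** *On a feasible instance, Algorithm 1 makes at most $2T$ attempts in expectation, and its output is always an $\varepsilon$-approximate solution. In particular, it reads $O((n+d)mL^5/\eta^6)$ entries in expectation.*

*Proof.* By Lemma 2.3, on each row more than half of the accepted functions take a value within $\varepsilon$ of $I_i$. Their median therefore does too. It remains to show that each attempt is accepted with probability at least $1/2$.

Fix $V$ and $\Pi$ satisfying (1). For the analysis, draw one more index $i_N$ from $p$, and define $Z$ as in Lemma 2.5. By (1), $\mathbf E\langle r_{i_N},r_{i_b}\rangle^2\le2\lambda$ for $b<N$. Markov's inequality gives
$$\Pr[N\notin Z]\le0.01+2N\lambda/\theta^2\le0.02.$$

Consider an ideal run in which the learner receives $m$ uniform draws from $Z$ and outputs $f'$. The pairs $(i_a,e_a)$ are exchangeable. By Lemma 2.5 and the learner's guarantee,
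$$\Pr[N\in Z\text{ and }f'\text{ errs on example }N]=\frac1N\,\mathbf E\,\#\{a\in Z:f'\text{ errs on example }a\}\le0.01+0.05.$$
By the same symmetry, $N$ is among the $m$ draws with probability at most $m/N=0.01$.

If $N\in Z$, then $N$ has caused no other index to be discarded, so the algorithm keeps exactly $Z\setminus\{N\}$. In this case, couple the two runs by using the same coins for the learner and the same draws, except that the algorithm redraws each occurrence of $N$. Then $f=f'$ unless $N$ was drawn.

Hence $g$ errs on row $i_N$ with probability at most $0.09$. Since $g$ is independent of $i_N$, the expected $p$-mass of its errors is at most $0.09$. This mass exceeds $1/4$ with probability at most $0.36$. Allowing for the failure of (1), the attempt is accepted with probability at least $0.9\cdot0.64>1/2$. ∎

*Proof of Lemma 2.5.* Abbreviate $r_{i_a}$, $F_{i_a}$ and $\gamma(A_{i_a})$ to $r_a$, $F_a$ and $\gamma_a$. Lemma 2.4 gives $\mathbf E\|G\|=O(c\eta)$. Fact A.2, applied to the independent matrices $F_aF_a^\top\mathbf 1[\|F_a\|^2\le100\xi]$, gives
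$$\mathbf E\Big\|\sum_{a\in Z}F_aF_a^\top\Big\|\le32N\lambda+O(L\xi)=O(c\eta^3).$$
So for small $c$, with probability at least $0.99$,
$$\|G\|\le\eta/4,\qquad\Big\|\sum_{a\in Z}F_aF_a^\top\Big\|\le\eta^3/16. \tag{2}$$

For $a\in Z$ we have $\|F_a\|\le\eta/16$, and hence $\|\Pi A_{i_a}\|^2\le\|PA_{i_a}\|^2+\eta/4$. Since $\|PA_{i_a}\|^2+\|r_a\|^2\le(1-\eta)^2$, the vector $z_a(A_{i_a})$ is defined, and
$$\gamma_a^2\ge\|r_a\|^2+\eta/4. \tag{3}$$

Define linear maps $B_0,B_1:V\oplus\mathbb R^N\to\mathbb R^d$ by
$$B_0v=v,\quad B_1v=0\quad(v\in V),\qquad B_0e_a=r_a/\gamma_a,\quad B_1e_a=-F_a/\gamma_a\quad(a\in Z).$$
Both vanish on the remaining $e_a$.

No inner product between two members of $Z$ was zeroed in $G$. So the Gram matrix of $(r_a)_{a\in Z}$ is $\operatorname{diag}(\|r_a\|^2)$ plus a principal submatrix of $G$. By (2) and (3), it is at most $\operatorname{diag}(\gamma_a^2)$. Thus $B_0$ is a contraction on $\mathbb R^N$. It maps $\mathbb R^N$ into $V^\perp$, so $\|B_0\|\le1$. Also, (2) and (3) give $\|B_1\|^2\le(4/\eta)(\eta^3/16)=\eta^2/4$.

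Consequently $B=\alpha(B_0+B_1)$, extended by zero to $\mathbb R^d$, has norm at most $(1-\eta/2)(1+\eta/2)\le1$. For every $a\in Z$,
$$B\,z_a(A_{i_a})=\Pi A_{i_a}+r_a-F_a=A_{i_a}.$$
If $h\in\mathcal H$ fits the original instance, then $h\circ B\in\mathcal H$ fits the artificial one. ∎

Algorithm 1 is thus a Las Vegas algorithm. This is consistent with the linear lower bound for Las Vegas algorithms in [CHW10]: here feasibility is promised, and the output depends only on columns that have been read.

### 2.2 Consequences in the PAC Model

The output also generalizes. Treat $\eta$ as a constant.

**Corollary 2.7.** *Suppose the $n$ examples are drawn independently from a distribution that some $h\in\mathcal H$ fits almost surely. With probability at least $4/5$, the output of Algorithm 1 errs on a fresh example with probability $\tilde O(m/n)$.*

*Proof.* Fix the learner's coins for all attempts in advance. With probability at least $9/10$ there are at most $20T$ attempts. An accepted function is determined by:

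- its attempt number and the vector $e_N$;
- the $k$ rows spanning $V$;
- the sampled columns and their sampling probabilities, which are powers of two no smaller than $1/(8d)$ (Appendix B);
- the $m$ training examples and their vectors $e_a$.

So the output is described by $K=\tilde O(m)$ examples and $\tilde O(m)$ bits. We apply the compression argument of [LW86]. A fixed description yields a function that has error above $\delta$ and fits the other examples with probability at most $(1-\delta)^{n-K}$. A union bound over the $\exp(\tilde O(m))$ descriptions completes the proof. ∎

Up to logarithmic factors, error $\delta$ therefore costs $m^2/\delta+md$ entries, compared with $md/\delta$ for reading the sample. For $m=\sigma^{-2}$, this is the bound obtained for hyperplanes in [CHW10].

## 3 A Generic Algorithm and the Frobenius Parameter

A matrix $W$ with $d$ columns *controls* $h$ at accuracy $\varepsilon$ on $\rho\mathbb B$ if
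$$\|W(y-y')\|<1\ \Longrightarrow\ |h(y)-h(y')|\le\varepsilon\qquad\text{for all }y,y'\in\rho\mathbb B.$$
The *Frobenius parameter* of a class is
$$\tau_\varepsilon(\mathcal H,\rho)=\sup_{h\in\mathcal H}\ \min\{\|W\|_F^2:W\text{ controls }h\}.$$
The minimum is infinite if no $W$ exists, and is otherwise attained by compactness. The next two results hold for any class, and in them $\tau\ge\max\{1,\tau_\varepsilon(\mathcal H,\rho)\}$.

**Lemma 3.1.** *Given $h\in\mathcal H$, one can estimate $h(y)$ within $\varepsilon$, for any $y\in\rho\mathbb B$ and with probability $1-\delta$, by reading $O(\tau\log(2/\delta))$ coordinates of $y$.*

*Proof.* Let $W$ control $h$, with columns $W_j$ and $\|W\|_F^2\le\tau$. If $W=0$, return $h(0)$. Otherwise sample $j$ with probability $\pi_j=\|W_j\|^2/\|W\|_F^2$. The vector $y(j)W_j/\pi_j$ has mean $Wy$ and second moment at most $\tau$. So the average $v$ of $\lceil16\tau\rceil$ copies satisfies $\|v-Wy\|<1/2$ with probability at least $3/4$.

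Return $h(y')$, where $y'\in\rho\mathbb B$ minimizes $\|Wy'-v\|$. On the event above, $\|W(y-y')\|<1$. Taking the median of independent repetitions gives the claim. ∎

**Theorem 3.2.** *For feasible instances with rows in $\rho\mathbb B$, there is an algorithm that reads $O((n+d)\tau L^3)$ entries and, with probability at least $2/3$, returns a $3\varepsilon$-approximate solution. The solution is the median of $T$ members of $\mathcal H$.*

*Proof.* We keep the outer loop of Algorithm 1 and change the attempts. Let $D_p=\operatorname{diag}(\sqrt{p_i})$. Apply Lemma 2.1 with $\lambda=1/(576\tau)$ and $\xi=1$. If (1) holds, the known matrix $\hat A=A\Pi^\top$ satisfies $\|D_p(A-\hat A)\|\le6\sqrt\lambda$.

Choose any $h\in\mathcal H$ and any matrix $A'$ with rows in $\rho\mathbb B$ such that
$$\|D_p(A'-\hat A)\|\le6\sqrt\lambda,\qquad h(A_i')\in I_i\ \text{ for all }i.$$
This reads no entries. Under (1) a choice exists, since $A'=A$ is allowed. If none exists, abandon the attempt.

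Let $W$ control $h$ with $\|W\|_F^2\le\tau$. Under (1),
$$\sum_ip_i\|W(A_i-A_i')\|^2\le\|D_p(A-A')\|^2\,\|W\|_F^2\le144\lambda\tau=1/4.$$
So $h(A_i)$ is within $\varepsilon$ of $I_i$ outside a set of $p$-mass at most $1/4$.

Estimate every $h(A_i)$ by Lemma 3.1 with $\delta=1/(1000nT)$, and flag the rows whose estimate is farther than $2\varepsilon$ from $I_i$. If the flagged rows have mass at most $1/4$, accept $h$ and double their weights.

An attempt reads $O((n+d)\tau L^2)$ entries and is accepted with probability at least $0.89$. Allow $10T$ attempts. By Markov's inequality and a union bound, with probability at least $2/3$ we reach $T$ acceptances and all estimates are accurate. Then $\operatorname{dist}(h(A_i),I_i)\le3\varepsilon$ on every unflagged row, and Lemma 2.3 applies. ∎

Unlike Theorem 2.6, this theorem bounds only the number of entries read.

### 3.1 Learnability Bounds the Parameter

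**Theorem 3.3.** *Let $\mathcal H$ be basis-free and $\eta\in(0,1/2]$. If $D=\operatorname{fat}_{\varepsilon\eta/8}(\mathcal H)<d$, then $\tau_\varepsilon(\mathcal H,1-\eta)\le D+1$.*

By Lemma 3.1, a prediction then needs only $O(D+1)$ coordinates. By Theorem 3.2, training needs $O((n+d)(D+1)L^3)$ entries. Both bounds also hold when $D\ge d$, by reading everything.

The proof uses the following lemma, which also gives our main lower bound. Put $\alpha=1-\eta/2$ and $\zeta=\sqrt{\eta/2}$.

**Lemma 3.4.** *Let $k<\tau_\varepsilon(\mathcal H,1-\eta)$ be a positive integer. There are $h\in\mathcal H$ and vectors $x_l,u_l$, $l\in[k]$, with $x_l\pm u_l\in(1-\eta)\mathbb B$ and*
$$h(x_l+u_l)-h(x_l-u_l)>\varepsilon\eta/4.$$
*Moreover, let $X=\operatorname{span}\{x_l\}$, and let $e_1,\dots,e_k$ be an orthonormal basis of $\mathbb R^k$. The points $z_l^\pm=(x_l\pm\zeta e_l)/\alpha$ of $X\oplus\mathbb R^k$ have norm at most one. For all signs $\omega_l$, some contraction sends $z_l^\pm$ to $x_l\pm\omega_lu_l$ for every $l$.*

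*Proof.* Choose $h$ that is controlled by no $W$ with $\|W\|_F^2\le k$. Call $v=y-y'$ a *jump* if $y,y'\in(1-\eta)\mathbb B$ and $h(y)-h(y')>\varepsilon$.

For every $M\succeq0$ of trace $k$, some jump has $v^\top Mv<1$. These matrices form a compact set, so finitely many jumps suffice for all of them. The minimax theorem gives a distribution on these jumps with $k\,\mathbf E\,vv^\top\preceq I$. Since $\|v\|\le2$, Fact A.3, applied to $k$ independent draws, yields jumps with $\|\sum_lv_lv_l^\top\|\le9$.

Divide the segment defining each $v_l$ into $J=\lceil3/\eta\rceil\le4/\eta$ equal pieces. On some piece $h$ increases by more than $\varepsilon/J$. Let $x_l$ be the midpoint of that piece, and let $u_l=v_l/(2J)$. Then $\|\sum_lu_lu_l^\top\|\le\eta^2/4$.

We have $\|x_l\|^2+\zeta^2\le\alpha^2$, so $\|z_l^\pm\|\le1$. The map
$$x+\sum_la_le_l\ \longmapsto\ \alpha\Big(x+\zeta^{-1}\sum_l\omega_la_lu_l\Big),\qquad x\in X,$$
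acts as required. Its squared norm is at most $\alpha^2(1+\eta^2/(4\zeta^2))=\alpha^2(1+\eta/2)\le1$. ∎

*Proof of Theorem 3.3.* Otherwise apply the lemma with $k=D+1\le d$. The points $z_l^+$ span at most $d$ dimensions, so we can copy their span isometrically into $\mathbb R^d$. Restrict each contraction to this span, extend it by zero, and compose $h$ with it. The resulting members of $\mathcal H$ shatter $D+1$ points at scale $\varepsilon\eta/8$, with levels $(h(x_l+u_l)+h(x_l-u_l))/2$. This is a contradiction. ∎

The theorem says that such a class consists, approximately, of networks with a Frobenius-bounded first layer. Indeed, if $W$ controls $h$, then subdividing a segment gives $|h(y)-h(y')|\le\varepsilon(1+\|W(y-y')\|)$. Hence
$$\psi(v)=\inf_{y'\in(1-\eta)\mathbb B}\big(h(y')+\varepsilon\|v-Wy'\|\big)$$
is $\varepsilon$-Lipschitz, and $|h(y)-\psi(Wy)|\le\varepsilon$ on $(1-\eta)\mathbb B$.

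Some slack in the radius is necessary in Theorem 3.3. The functions $y\mapsto\mathbf 1[x^\top y=1]$, $x\in\mathbb B$, form a basis-free class with fat-shattering dimension at most one, yet $\tau_{1/2}(\mathcal H,1)=\infty$.

### 3.2 Further Applications

**Neural networks.** Let $\mathcal H$ consist of functions $\psi(Wy)$, where $\|W\|_F\le\beta$ and $\psi$ is $\Lambda$-Lipschitz. The matrix $(\Lambda/\varepsilon)W$ controls such a function. For $\varepsilon\le\Lambda\beta$, training therefore needs $\tilde O((n+d)\Lambda^2\beta^2/\varepsilon^2)$ entries, at any depth and width. The fat-shattering dimension of such a class can be $\exp(\Omega(\Lambda^2\beta^2/\varepsilon^2))$ [MS23, Theorem 1]. So the number of rows read in full can be exponentially smaller than the sample complexity.

**Kernels.** Consider a kernel $\sum_qa_q(x^\top y)^q$ with $a_q\ge0$ and $\sum_qa_q\le1$. The unit ball of its Hilbert space consists of the functions
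$$h(y)=\sum_q\sqrt{a_q}\,\langle\Theta_q,y^{\otimes q}\rangle,$$
where the $\Theta_q$ are symmetric tensors with $\sum_q\|\Theta_q\|_F^2\le1$. This class is basis-free, because tensor powers of a contraction are contractions.

Choose $Q$ with $\sum_{q>Q}a_q\le\varepsilon^2/16$. Telescoping $y^{\otimes q}-y'^{\otimes q}$ and applying Cauchy–Schwarz gives
$$|h(y)-h(y')|\le\frac\varepsilon2+\Big(\sum_{q\le Q}q^2a_q\Big)^{1/2}\Big(\sum_{1\le q\le Q}\|\Theta_q(y-y')\|_F^2\Big)^{1/2},$$
where $\Theta_qv$ denotes the result of applying one index of $\Theta_q$ to $v$. The map $v\mapsto(\Theta_qv)_{1\le q\le Q}$ has Frobenius norm at most one. Therefore $\tau_\varepsilon(\mathcal H,1)\le4\varepsilon^{-2}\sum_{q\le Q}q^2a_q$, independently of $d$.

## 4 Lower Bounds

These bounds count the entries read on the worst run, and place no restriction on the form of the output. As in [CHW10], the hard instances hide single coordinates.

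### 4.1 A Bound for Every Class

**Theorem 4.1.** *Let $\mathcal H$ be basis-free and $\eta\in(0,1/2]$. Let $k$ be a positive integer with $k<\tau_\varepsilon(\mathcal H,1-\eta)$ and $k\le\min\{n/2,d/3\}$. An algorithm that finds an $(\varepsilon\eta/8)$-approximate solution with probability $2/3$ on every feasible instance must read at least $kd/48$ entries.*

*Proof.* Take $h,x_l,u_l$ from Lemma 3.4, and let $\bar x_l$ be an isometric copy of the $x_l$ in the first $k$ coordinates. Among the other $d'=d-k\ge2d/3$ coordinates, choose distinct $j_1,\dots,j_k$ uniformly at random. Choose independent uniform signs $\omega_l$.

For each $l$, the instance has the *pair* of rows $(\bar x_l\pm\zeta\omega_le_{j_l})/\alpha$, with one-point intervals $\{h(x_l\pm u_l)\}$. All other rows are zero, with interval $\{h(0)\}$. The instance is feasible by the lemma, and its intervals do not depend on the random choices. By averaging, it suffices to consider a deterministic algorithm making fewer than $kd'/32$ reads.

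Pair $l$ is *found* if the algorithm reads coordinate $j_l$ in one of its two rows. It is *cheap* if this happens within the first $d'/16$ reads of those rows. Given all other random choices, $j_l$ is uniform on at least $d'/2$ values, and the run does not depend on $j_l$ until the pair is found. So each pair is cheap with probability at most $1/8$. Finding all pairs within the budget requires at least $k/2$ cheap pairs, which has probability at most $1/4$.

If some pair is not found, flip the sign $\omega_l$ of the first such pair. This is a measure-preserving involution that leaves the run, and hence the output, unchanged. It exchanges two points whose labels differ by more than $\varepsilon\eta/4$, so the output solves at most one of the two instances. The success probability is at most $1/4+3/8<2/3$. ∎

For $n=d$ and accuracy $\varepsilon$, the number of entries needed thus lies between
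$$\Omega\big(n\min\{n,\tau_{16\varepsilon}(\mathcal H,1/2)\}\big)\quad\text{and}\quad\tilde O\big(n\min\{n,\tau_{\varepsilon/3}(\mathcal H,1)\}\big),$$
for every basis-free class with $\tau_{16\varepsilon}(\mathcal H,1/2)>1$.

### 4.2 The Dependence on $n$

The linear class $\{y\mapsto x^\top y:x\in\mathbb B\}$ has a learner with $m=O(\varepsilon^{-2})$, by the perceptron mistake bound. It also has $\tau_\varepsilon(\mathcal H,1/2)=\varepsilon^{-2}$ for $\varepsilon<1$. So Theorem 4.1 shows that the term $dm$ in Theorem 2.6 is needed. The next result does the same for the term $nm$. For this class, scaling the rows into $\frac12\mathbb B$ changes only constants.

**Theorem 4.2.** *For the linear class, let $n$ be even, and let $s$ be a positive integer with $2s\le d$ and $\varepsilon<1/\sqrt{2s}$. Finding an $\varepsilon$-approximate solution with probability $2/3$ requires more than $ns/200$ reads.*

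*Proof.* Fix signs $b_i$, half of them positive. The base instance has rows $b_ie_{j(i)}$, with $j(i)$ independent and uniform in $[s]$, and labels $b_i/\sqrt{2s}$. Modify it by replacing a uniformly random row $i^*$ with $e_{j^*}$, where $j^*$ is uniform in $\{s+1,\dots,2s\}$. The modified instance is feasible.

Fix a deterministic algorithm making $q\le ns/200$ reads. Its two runs agree unless the base run reads $(i^*,j^*)$ or $(i^*,j(i^*))$. The first event has probability at most $q/(ns)$. The second has probability at most $1/16+16q/(ns)$. Indeed, the first $s/16$ reads of a row find its nonzero entry with probability at most $1/16$, and at most $16q/s$ rows receive more reads.

The base output is independent of $(i^*,j^*)$, so it fits the new row with probability at most $1/2$. The success probability is at most $1/2+1/16+17/200<2/3$. ∎

### 4.3 A Dichotomy

Let $\mathcal H$ be a class of functions from the unit ball of $\ell_2$ to $[-1,1]$, closed under contractions of $\ell_2$. Let $\mathcal H_d$ be its restriction to the first $d$ coordinates. Call $\mathcal H$ *dimension-free* if, for all $\varepsilon>0$ and $\rho<1$, the fat-shattering dimension of $\mathcal H_d$ on $\rho\mathbb B$ at scale $\varepsilon$ is bounded in $d$.

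**Corollary 4.3.** *If $\mathcal H$ is dimension-free, then for all fixed $\varepsilon>0$ and $\rho<1$, training on rows in $\rho\mathbb B$ needs $O((n+d)L^3)$ entries. Otherwise, for some fixed $\varepsilon>0$ and $\rho<1$, training on $n\times n$ instances needs $\Omega(n^2)$ entries.*

*Proof.* Given $\rho<1$, choose $\rho'\in(\rho,1)$ and put $\eta=\min\{1/2,1-\rho/\rho'\}$. We work with the rescaled class $\{y\mapsto h(\rho'y)\}$, which is also closed under contractions. The first claim follows from Theorems 3.2 and 3.3.

For the second, Lemma B.1 shows that $\tau_\varepsilon(\mathcal H_d,\rho)$ is unbounded in $d$ for some $\varepsilon$ and $\rho$. Given $n$, apply Lemma 3.4 to the rescaled class with $k=\lfloor n/3\rfloor$, in a large enough dimension. The instances of Theorem 4.1 can then be built in $\mathbb R^n$, and they are feasible by closure under contractions of $\ell_2$. This gives the bound at accuracy $\varepsilon\eta/8$ and radius $\rho'$. ∎

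## 5 Concluding Remarks

For bounded basis-free classes, sublinear training is possible exactly when dimension-free learning is. The generality has costs. We assume feasibility, and we return a median of $O(\log n)$ predictors, whereas [CHW10] returns one hyperplane. The arithmetic overhead of Algorithm 1 is quadratic in $m$, and we have not optimized its dependence on $\eta$. Finally, our lower bound for an individual class matches the upper bound, in the sense of §4.1, only when $n=O(d)$. We leave open the coefficient of $n$ for a given class when $n\gg d$.

## A Main Tools

**Fact A.1** (matrix Chernoff bound [Tro12]). *Let $\hat\Sigma$ be the average of $s$ independent copies of an $r\times r$ random matrix $X\succeq0$ with mean $\Sigma$ and $\|X\|\le b$. If $0<\lambda\le b$ and $s\ge C(b/\lambda)\log(2r)$ for a large absolute constant $C$, then with probability at least $0.99$,*
$$\tfrac12\Sigma-\lambda I\preceq\hat\Sigma\preceq\tfrac32\Sigma+\lambda I.$$

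This is the usual bound with relative error $1/2$, applied to $(\Sigma+2\lambda I)^{-1/2}(X+2\lambda I)(\Sigma+2\lambda I)^{-1/2}$.

**Fact A.2** ([Tro16]). *For independent $r\times r$ random matrices $X_a\succeq0$,*
$$\mathbf E\Big\|\sum_aX_a\Big\|\le2\Big\|\sum_a\mathbf EX_a\Big\|+O(\log 2r)\,\mathbf E\max_a\|X_a\|.$$

**Fact A.3** ([MSS15, Theorem 1.4]). *Let $v_l$ be independent, finitely supported random vectors with $\sum_l\mathbf Ev_lv_l^\top\preceq I$ and $\mathbf E\|v_l\|^2\le b$. With positive probability, $\|\sum_lv_lv_l^\top\|\le(1+\sqrt b)^2$.*

The theorem is stated there with the sum equal to $I$. Adding short deterministic vectors gives the form above.

## B Auxiliary Lemmas

*Proof of Lemma 2.1.* **Rows.** Let $\Sigma=\sum_ip_iA_iA_i^\top$. Draw $k=\Theta(L/\lambda)$ rows from $p$, where $\lambda k\ge1$. Let $V$ be their span and $\hat\Sigma$ the average of their outer products. By Fact A.1, with probability at least $0.99$ we have $\Sigma\preceq2\hat\Sigma+2\lambda I$. Assume this holds. Multiplying on both sides by $I-P$ gives the first part of (1). Multiplying by $P$ gives $P\Sigma P\preceq2\hat\Sigma+2\lambda P$.

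**Columns.** Put
$$\tilde q_j=\tfrac14\big(\Sigma_{jj}+\hat\Sigma_{jj}+P_{jj}/k+1/d\big),$$
and let $q_j$ be $\tilde q_j$ rounded down to a power of two. We can draw $j$ with probability exactly $q_j$, and otherwise a blank, as follows.

Choose one of the four terms uniformly. The last three are known subprobability vectors, and we propose $j$ from them directly. For the first, draw $i$ from $p$, read row $i$, and propose $j$ with probability $A_i(j)^2$. If $j$ is proposed, read its column, compute $\tilde q_j$, and accept with probability $q_j/\tilde q_j$.

Make $s$ independent draws. Let $S$ have a row $e_j^\top/\sqrt{sq_j}$ for each draw $j$, and a zero row for each blank. Let the columns of $U$ be the Gram–Schmidt basis of $V$, and let $u_j$ be row $j$ of $U$. Define
$$\Gamma=U^\top S^\top SU,\qquad\Pi=U\Gamma^{+}U^\top S^\top S.$$

**Analysis.** We have $\mathbf E\Gamma=I$ and $\|u_j\|^2=P_{jj}\le8kq_j$. For $s=\Omega(kL)$, Fact A.1 gives $\Gamma\succeq I/4$ with probability at least $0.99$. In that case $\Pi$ is the identity on $V$, so $F_i=\Pi r_i$. Also $\|\Gamma^{-1}U^\top S^\top\|^2=\|\Gamma^{-1}\|\le4$.

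Let $R$ be the matrix with rows $\sqrt{p_i}\,r_i$, so that $\|R\|^2\le2\lambda$. Its columns $c_j$ satisfy
$$\|c_j\|^2\le2\Sigma_{jj}+2(P\Sigma P)_{jj}\le2\Sigma_{jj}+4\hat\Sigma_{jj}+4\lambda P_{jj}\le32\lambda kq_j.$$
Fact A.1, applied to $c_jc_j^\top/q_j$, gives $\|RS^\top\|^2\le4\lambda$ with probability at least $0.99$. Hence $\|\Pi R^\top\|^2\le16\lambda$, which is the second part of (1).

Finally, $U^\top S^\top Sr_i$ has mean $U^\top r_i=0$, so
$$\mathbf E\|U^\top S^\top Sr_i\|^2\le\frac1s\sum_j\frac{\|u_j\|^2r_i(j)^2}{q_j}\le\frac{8k}s.$$
By Markov's inequality and $\|\Gamma^{-1}\|\le4$, we get $\sum_ip_i\|F_i\|^2\le12800k/s\le\xi$, except with further probability $0.01$. The four failure probabilities sum to less than $1/10$. ∎

*Proof of Lemma 2.4.* Put $\mu=\theta^2/N$. Let $\kappa(i,i')=\langle r_i,r_{i'}\rangle$ if this has magnitude at most $\theta$, and zero otherwise. Let $K_{ii'}=\sqrt{p_ip_{i'}}\,\kappa(i,i')$. For each $i$ we have $\sum_{i'}p_{i'}\langle r_i,r_{i'}\rangle^2\le\mu$, and therefore
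$$\sum_{i'}p_{i'}\kappa(i,i')^2\le\mu,\qquad\sum_{i'}p_{i'}\,|\langle r_i,r_{i'}\rangle-\kappa(i,i')|\le\mu/\theta.$$
Without the truncation, $K$ would have norm at most $\mu$. By the Schur test with weights $\sqrt{p_i}$, the removed part has norm at most $\mu/\theta$. So $\|K\|\le2\theta/N$.

Since $G$ has zero diagonal, it is four times the average, over all $J\subseteq[N]$, of its block $G_J$ with rows $J$ and columns $J^c$, padded with zeros. It thus suffices to show that $\mathbf E\|G_J\|^2=O(\theta^2L^2)$ for each fixed $J$.

Write $v(i)=(\kappa(i,i_b))_{b\notin J}$. Given $(i_b)_{b\notin J}$, the rows $v(i_a)$ of $G_J$ are independent. Fact A.2 gives
$$\mathbf E\|G_J\|^2\le2N\,\mathbf E\Big\|\sum_ip_iv(i)v(i)^\top\Big\|+O(L)\,\mathbf E\max_{a\in J}\|v(i_a)\|^2.$$

The first matrix has the same norm as $\sum_{b\notin J}w_bw_b^\top$, where $w_b=(\sqrt{p_i}\,\kappa(i,i_b))_{i\in[n]}$. The $w_b$ are independent, with $\|w_b\|^2\le\mu$ and $\mathbf Ew_bw_b^\top=K^2$. By Fact A.2 again, the first term is $O(N^2\|K\|^2+NL\mu)=O(\theta^2L)$.

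For the second term, put $Y_a=\|v(i_a)\|^2/\theta^2$. Given $i_a$, this is a sum of independent variables in $[0,1]$ with total mean at most one. Hence $\mathbf Ee^{Y_a}\le e^2$, and $\mathbf E\max_aY_a\le2+\ln N$. The second term is therefore $O(\theta^2L^2)$. ∎

The last lemma is a variant of [MS23, Theorem 2], with a direct proof.

**Lemma B.1.** *Suppose $\mathcal H$ takes values in $[-1,1]$ and $\tau\ge\max\{1,\tau_\varepsilon(\mathcal H,\rho)\}$. Then its fat-shattering dimension on $\rho\mathbb B$ at scale $\varepsilon$ is bounded by a function of $\tau$ and $\varepsilon$ alone.*

*Proof.* Let $z_1,\dots,z_D$ be shattered. Let $P$ project onto the top $\min\{d,\lceil33\tau\rceil\}$ eigenvectors of $\sum_lz_lz_l^\top$. The residuals $r_l=z_l-Pz_l$ satisfy $\sum_lr_lr_l^\top\preceq(D/(33\tau))I$.

Partition the points into $K=K(\tau,\varepsilon)$ groups, so that within a group the projections differ by at most $1/(2\sqrt\tau)$ and the levels by at most $\varepsilon/2$. If $D\ge2K$, we can form at least $D/4$ disjoint pairs within groups.

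By shattering, some $h\in\mathcal H$ differs by more than $\varepsilon$ across every pair. Let $W$ control $h$ with $\|W\|_F^2\le\tau$. Each pair has $\|W(z_l-z_{l'})\|\ge1$, hence $\|W(r_l-r_{l'})\|\ge1/2$, and hence $\|Wr_l\|^2+\|Wr_{l'}\|^2\ge1/8$. Summing over the pairs gives $D/32\le\sum_l\|Wr_l\|^2\le D/33$, which is impossible. So $D<2K$. ∎
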